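# Rate Assignment for Arbitrarily Fading Wireless Channels with a Logarithmic-Memory Learning Automaton

Claude

*Autonomous unpublished manuscript*

***Abstract*— The pursuit algorithm of Haleem and Chandramouli selects one of $r$ transmission rates from ACK/NACK feedback. Its optimality theorem assumes independent, identically distributed feedback. We remove this assumption with a different algorithm, a randomized automaton with $O(r\varepsilon^{-2}\log^2 r)$ states and no clock. In every channel that does not react to the transmitter, its expected throughput over every sufficiently long window is at least that of the best fixed rate for the window, less $\varepsilon$ times the peak rate. The required length is independent of the channel. It is polynomial in $r$ for fixed $\varepsilon$, but exponential in $\varepsilon^{-1}\log(2/\varepsilon)$. The memory is $O(\log(r/\varepsilon))$ bits, where earlier algorithms for arbitrary reward sequences use polylogarithmic memory. This order is optimal when $\varepsilon\le 1/32$ and the rates lie within a factor of two of each other.**

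***Index Terms*— learning automata, adaptive rate assignment, finite memory, adversarial bandits.**

## I. Introduction

A transmitter can learn which rate to use from the acknowledgments of its own frames. Haleem and Chandramouli [1] do this with a version of discretized pursuit [2] that stores the last $M$ feedback bits of each of the $r$ rates. Every rate keeps a selection probability of at least $B$. Their main result, Theorem 3 of [1], states that in a stationary channel the best rate $m$ satisfies

$$\Pr[p_m(n)=1-(r-1)B]>1-\delta$$

for all large $n$, where $p(n)$ is the selection probability vector. Here $M$ must be chosen according to $\delta$ and the throughput gap. The analysis treats the feedback of each rate as independent trials with a fixed success probability, so it does not cover correlated fading.

Independent feedback is by now well understood. There are corrected convergence proofs for pursuit [3], asymptotically optimal rate samplers [4], and algorithms with very little memory [5]–[7]. Without independence, rate assignment is an adversarial bandit problem. Exponential weighting [8] solves it by storing a number for each rate. Sublinear memory was obtained by Xu and Zhao [9] and, with full feedback, by Peng and Zhang [10].

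The closest results are those of Peng and Rubinstein [11] for full feedback and of Brukhim, Cesa-Bianchi and Ciliberto [12] for bandit feedback. They achieve vanishing average loss with memory polylogarithmic in $r$ and the horizon. For average loss $\varepsilon$, these bounds give a quasi-polynomial number of states.

We show that $O(r\varepsilon^{-2}\log^2 r)$ states suffice in every channel that does not react to the transmitter. For fixed $\varepsilon$ this is $\log_2 r+O(\log\log r)$ bits, barely more than is needed to name one rate. To our knowledge, no bound polynomial in $r$ and $1/\varepsilon$ was known, even with full feedback. The convergence guarantee of [1] follows for the new algorithm as a special case, with $B=0$. The improvement over [11] and [12] is in memory only, since those algorithms converge much faster.

Several ingredients are classical. Levels of confidence in an action go back to Tsetlin [13], and rare random transitions to Hellman and Cover [14]. Our logarithmic potential is that of multiplicative weights [15], but it telescopes over the levels of the automaton instead of over time. Choosing a random time scale and charging the error to nested block averages is an idea from selective prediction [16], [17].

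Section II describes the algorithm, and Section III proves its guarantees and a memory lower bound. Section IV evaluates the bounds numerically. Section V concludes.

## II. Finite-State Learning and Rate Selection

The rates are $R_1,\dots,R_r>0$, with $r\ge2$ and $R=\max_iR_i$. A *channel* is a sequence of vectors $J(t)\in\{0,1\}^r$, one for each transmission time interval (TTI). A frame sent at rate $R_i$ in TTI $t$ succeeds when $J_i(t)=1$. The transmitter picks an index $I(t)$, observes only $J_{I(t)}(t)$, and obtains the throughput

$$G(t)=R_{I(t)}J_{I(t)}(t).$$

The channel may be deterministic or random. **Throughout, it is assumed independent of the transmitter's random draws and initial state.** We call it *stationary* if the process $J(t)$ is strictly stationary, and then write $D_i=R_i\,E J_i(1)$. We call it *memoryless* if the vectors $J(t)$ are independent and identically distributed.

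An *automaton* has finitely many states. It draws $I(t)$ from a vector $p(t)$ determined by its current state. It then draws its next state from a distribution determined by the current state, $I(t)$ and the feedback bit. Neither rule depends on $t$. An automaton with $S$ states has $\log_2S$ bits of memory.

Our automaton has two integer parameters, $K\ge2$ and $b\ge8$. Put

$$\eta=1/b,\qquad u_l=\eta^{2l},\qquad v_l=\eta^{2l-1},\qquad \sigma=\eta^{2K}.$$

Thus $u_l=\eta v_l$ and $v_{l+1}=\eta u_l$. The *score* of rate $i$ in TTI $t$ is

$$a_i(t)=2\eta+(1-2\eta)\frac{R_iJ_i(t)}{R}\in[2\eta,1]. \tag{1}$$

It exceeds the normalized throughput $R_iJ_i(t)/R$ by an amount between $0$ and $2\eta$.

The building block is a *tower* $C_j$ of height $j\ge0$. It has a ground state at level $0$, and states $(l,i)$ for levels $1\le l\le j$ and rates $1\le i\le r$. A rate climbs the tower with a probability proportional to its score, and higher levels hold it for longer. The automaton runs one tower at a time and occasionally redraws the height.

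### A. Pseudocode of the algorithm

The state consists of a height $j\in\{0,\dots,K-1\}$ and a state of $C_j$.

**Repeat** in each TTI $t$:

1. At the ground state, draw $i$ uniformly and put $l=0$. At state $(l,i)$, use the stored $i$. Transmit at rate $R_i$ and compute $a_i(t)$.
2. Make exactly one of the following moves.
   - If $l<j$, climb to $(l+1,i)$ with probability $v_{l+1}a_i(t)$.
   - If $l\ge1$, fall to the ground with probability $u_l$.
   - With the remaining probability, keep the current state.
3. Independently, with probability $\sigma$, *restart*: draw a new height uniformly and go to its ground state.

**End Repeat**

Steps 1 and 2 define the tower $C_j$ for any $j$. The number of states of the automaton is

$$S=\sum_{j=0}^{K-1}(1+rj)=K+\frac{rK(K-1)}2\le\frac{rK^2}{2}. \tag{2}$$

The small probabilities do not conceal a large counter. An event of probability $\eta^k$, $k\le 2K$, can be generated from $k$ draws of probability $\eta$, using $O(\log(Kb))$ temporary bits.

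## III. Convergence of the Rate Assignment Algorithm

We first analyze one auxiliary tower of height $K$. We then show that, conditioned on being at level at most $j$, it behaves like $C_j$. This turns a sum over its levels into the average over heights that the automaton performs.

### A. Evolution of the level probabilities

Fix a deterministic channel and a rate $m$, and write $a(t)=a_m(t)$. Run $C_K$ from a uniformly chosen level in $\{0,\dots,K\}$, with a uniformly chosen stored rate above the ground. We call this process the *reference tower*.

For the reference tower at time $t$, define:

- $y_l(t)$, the probability of level $l$, and $Y_l(t)=\sum_{k\le l}y_k(t)$;
- $x_{l,i}(t)$, the probability of being at level $l$ and transmitting at rate $i$, and $x_l=x_{l,m}$;
- $z_l(t)=\sum_i x_{l,i}(t)a_i(t)/Y_l(t)$, which lies in $[0,1]$;
- $F_l(t)=\sum_{k>l}u_ky_k(t)$, the probability of a fall from above level $l$.

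In particular $x_0=Y_0/r$ and $Y_K=1$. Omitting the argument $t$ on right-hand sides, we have for $1\le l\le K$

$$Y_{l-1}(t+1)=(1-v_lz_{l-1})Y_{l-1}+F_{l-1}, \tag{3}$$

$$x_l(t+1)\ge\bigl(1-(1+\eta)u_l\bigr)x_l+v_l\,a\,x_{l-1}. \tag{4}$$

Set

$$\Lambda=\ln r+K\ln(1+b),\qquad \rho_l(t)=\frac{\eta Y_l(t)}{Y_{l-1}(t)}.$$

**Lemma 1:** At all times:

(i) $\eta\le\rho_l\le1+\eta$ for $1\le l\le K$;

(ii) $|\rho_l(t+1)-\rho_l(t)|\le4v_l$ for $1\le l\le K$;

(iii) $Y_l\ge x_l\ge e^{-\Lambda}$ for $0\le l\le K$.

*Proof:* (i) The lower bound is immediate. The upper bound says that $\Delta=Y_{l-1}-\eta y_l$ is nonnegative, which holds initially. Put

$$\phi=v_lz_{l-1}Y_{l-1}-u_ly_l\le v_l\Delta.$$

Then $Y_{l-1}(t+1)\ge Y_{l-1}-\phi$ and $y_l(t+1)\le y_l+\phi$. By induction,

$$\Delta(t+1)\ge(1-(1+\eta)v_l)\Delta(t)\ge0.$$

(ii) By (i), $u_ky_k\le v_kY_{k-1}$ and $Y_k\le(1+b)Y_{k-1}$. Therefore

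$$F_l\le v_{l+1}Y_l\sum_{k\ge0}(\eta+\eta^2)^k\le2v_{l+1}Y_l.$$

Together with (3), this gives

$$1-v_{l+1}\le \frac{Y_l(t+1)}{Y_l(t)}\le1+2v_{l+1}, \tag{5}$$

which also holds trivially for $l=K$. Since $v_{l+1}=\eta^2v_l$ and $v_l\le1/8$, the ratio $\rho_l(t+1)/\rho_l(t)$ lies in $[1-3v_l,1+3v_l]$. Now use $3(1+\eta)\le4$.

(iii) By (i), $x_0=Y_0/r\ge(1+b)^{-K}/r=e^{-\Lambda}$ at all times. Initially every $x_l$ equals $1/(r(K+1))\ge e^{-\Lambda}$. Since $v_la\ge2u_l$, inequality (4) preserves this bound. ∎

**Lemma 2:** Let $0\le j<K$, and run $C_j$ from any state at time $s$. Its expected score at time $t\ge s$ is at least

$$z_j(t)-3\eta-(1-u_j)^{t-s}.$$

*Proof:* Let $\nu(t)$ be the law of the reference tower conditioned on level at most $j$. Let $P_t$ be the transition matrix of $C_j$.

On these levels the two towers differ in two ways: the reference tower loses mass by climbing from level $j$, and it receives falls from above. Remove from $\nu(t)P_t$ the mass that climbs out, and call the remaining nonnegative vector $\omega$. Its mass is at least $1-v_{j+1}$, and (5) gives $\nu(t+1)\ge\omega/(1+2v_{j+1})$. Both $\nu(t+1)$ and $\nu(t)P_t$ dominate this last vector. Hence

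$$\|\nu(t+1)-\nu(t)P_t\|_{TV}\le1-\frac{1-v_{j+1}}{1+2v_{j+1}}\le3\eta u_j.$$

Every state of $C_j$ moves to the ground with probability at least $u_j$. Thus $P_t$ contracts total variation distance by the factor $1-u_j$. The distance $e(t)$ between $\nu(t)$ and the law of $C_j$ therefore satisfies

$$e(t+1)\le(1-u_j)e(t)+3\eta u_j,$$

so $e(t)\le(1-u_j)^{t-s}+3\eta$. Finally, scores lie in $[0,1]$, and the expected score under $\nu(t)$ is at least $z_j(t)$. ∎

### B. Optimality theorems

Theorem 1 shows that the average level of the reference tower competes with every fixed rate. Theorem 2 transfers this to the automaton. Theorem 3, the main result, follows by choosing the parameters.

In Theorems 1 and 2, $c$ is an integer satisfying

$$1\le c<K,\qquad b^{2c-1}\ge\Lambda. \tag{6}$$

Put $T=b^{2(K+c)}$, $\Psi(0)=0$, and

$$\Psi(d)=d\left(1-\frac{\ln r+(c+1)\ln(1/d)}{K}\right),\qquad 0<d\le1.$$

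**Theorem 1:** Assume (6). Let $n$ be a positive multiple of $T$, and let $\bar a=\frac1n\sum_{t=1}^na(t)$. Then

$$\frac1{Kn}\sum_{j=0}^{K-1}\sum_{t=1}^nz_j(t)\ge\Psi(\bar a)-10\eta.$$

*Proof:* Sums without limits run over $t=1,\dots,n$. For $0\le k\le K+c$, divide this range into consecutive *$k$-blocks* of length $b^{2k}$. Let $w_k(t)$ be the average of $a$ over the $k$-block containing $t$. Define

$$H_k=\sum a\ln w_k=\sum w_k\ln w_k.$$

By convexity and $w_k\le1$,

$$n\bar a\ln\bar a\le H_k\le0. \tag{7}$$

Let $X_l=x_l/Y_l$. Fix $1\le l\le K$ and put $\zeta=x_{l-1}/(\eta x_l)$. Then $X_{l-1}/X_l=\zeta\rho_l$, so

$$\sum a\ln\frac{X_{l-1}}{X_l}=\sum a\ln(w_{l+c}\zeta)+\sum a\ln\frac{\rho_l}{w_{l-1}}+H_{l-1}-H_{l+c}. \tag{8}$$

We bound the two sums on the right separately.

*The first sum.* Abbreviate $u=u_l$, $u'=(1+\eta)u$ and $w=w_{l+c}$. Put $\theta=ua/w$. Since $u\le\eta^2$ and $w\ge2\eta$, we have $0<\theta\le\eta/2$. By (4) and concavity of the logarithm,

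$$\begin{aligned}
\ln\frac{x_l(t+1)}{x_l(t)}&\ge\ln(1-u'+ua\zeta)\\
&\ge\theta\ln(w\zeta)+(1-\theta)\ln\frac{1-u'}{1-\theta}\\
&\ge\theta\ln(w\zeta)+\theta(1-\theta)-\frac{u'}{1-u'}.
\end{aligned}$$

Multiply by $w/u$. For $\eta\le1/8$ we have $(1+\eta)/(1-u')\le1+\eta+3\eta^2$ and $3\eta/2+3\eta^2\le2\eta$. It follows that

$$a\ln(w\zeta)\le w-a+2\eta+\frac wu\ln\frac{x_l(t+1)}{x_l(t)}.$$

Sum this over one $(l+c)$-block. There $w$ is constant, the terms $w-a$ sum to zero, and the logarithms telescope. By Lemma 1(iii) and (6), the logarithmic terms contribute at most $\Lambda/u\le\eta b^{2(l+c)}$. This is $\eta$ times the block length. Adding the blocks gives

$$\sum a\ln(w_{l+c}\zeta)\le3\eta n. \tag{9}$$

*The second sum.* We have $F_{l-1}\ge u_ly_l=v_l(\rho_l-\eta)Y_{l-1}$. Also $|\rho_l-\eta-z_{l-1}|\le1$, by Lemma 1(i). Using (3) and $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get

$$\ln\frac{Y_{l-1}(t+1)}{Y_{l-1}(t)}\ge v_l(\rho_l-\eta-z_{l-1})-v_l^2.$$

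The left side sums to at most $\Lambda$. Since $v_l\le\eta$ and $\Lambda/v_l\le\eta n$,

$$\sum\rho_l\le\sum z_{l-1}+3\eta n. \tag{10}$$

On an $(l-1)$-block, Lemma 1(ii) shows that $\rho_l$ varies by at most $4v_lb^{2l-2}=4\eta$. On the same block, the nonnegative weights $a/w_{l-1}$ have average one. Hence

$$\sum \frac{a}{w_{l-1}}\rho_l\le\sum\rho_l+4\eta n.$$

With $\ln s\le s-1$ and (10), this yields

$$\sum a\ln\frac{\rho_l}{w_{l-1}}\le\sum(z_{l-1}-a)+7\eta n. \tag{11}$$

*Summing over levels.* Substituting (9) and (11) in (8) gives

$$\sum(a-z_{l-1})\le\sum a\ln\frac{X_l}{X_{l-1}}+H_{l-1}-H_{l+c}+10\eta n.$$

Add these inequalities for $l=1,\dots,K$. Since $X_0=1/r$ and $X_K\le1$, the logarithmic terms total at most $n\bar a\ln r$. By (7),

$$\sum_{l=1}^K(H_{l-1}-H_{l+c})=\sum_{k=0}^{c}(H_k-H_{K+k})\le(c+1)\,n\bar a\ln(1/\bar a).$$

Dividing by $Kn$ completes the proof. ∎

**Theorem 2:** Assume (6). For every deterministic channel, every initial state and every $n\ge1$, the automaton satisfies

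$$\frac1{nR}\sum_{t=1}^nEG(t)\ge\Psi(d)-16\eta-\frac{4T}{n}, \tag{12}$$

where $d=\max_i\frac1{nR}\sum_{t=1}^nR_iJ_i(t)$.

*Proof:* With probability $(1-\sigma)^{t-1}$ there is no restart before TTI $t$. For $0\le k\le t-2$, the last restart occurs at the end of TTI $t-k-1$ with probability $\sigma(1-\sigma)^k$. Given this event, the height $j$ is uniform and $C_j$ has run for $k$ steps. Moreover,

$$\sum_{k\ge0}\sigma(1-u_j)^k=\sigma/u_j\le\eta.$$

Lemma 2 and (1) therefore give

$$\frac{EG(t)}R\ge\frac1K\sum_{j=0}^{K-1}z_j(t)-6\eta-(1-\sigma)^{t-1}.$$

Suppose first that $T$ divides $n$. Apply Theorem 1 to a rate $m$ attaining $d$, so that $\bar a\ge d$. The function $\Psi(s)/s$ is increasing, so $\Psi(\bar a)\ge\Psi(d)$ whenever $\Psi(d)>0$. Thus

$$\frac1R\sum_{t=1}^nEG(t)\ge n\Psi(d)-16\eta n-1/\sigma. \tag{13}$$

If $\Psi(d)\le0$, this holds trivially.

For general $n$, replace the channel after time $n$ by failures at every rate. Apply (13) at the next multiple $n'<n+T$ of $T$. The added TTIs contribute no throughput, and

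$$n'\Psi(nd/n')=n\Psi(d)-\frac{c+1}{K}\,nd\ln\frac{n'}n\ge n\Psi(d)-T.$$

Since $16\eta(n'-n)\le2T$ and $1/\sigma\le T$, we obtain (12). ∎

**Theorem 3:** Let $0<\varepsilon\le1$, and choose

$$L=\lceil\ln r\rceil,\qquad K=\lceil5L/\varepsilon\rceil,\qquad b=\lceil64/\varepsilon\rceil,\qquad n_0=b^{3K}.$$

The automaton has at most $18\,rL^2/\varepsilon^2$ states. From every initial state, and in every channel independent of its random draws, it has the following properties.

(a) For every window $W$ of $n\ge n_0$ consecutive TTIs,

$$E\Bigl[\frac1n\sum_{t\in W}G(t)\Bigr]\ge E\Bigl[\max_i\frac1n\sum_{t\in W}R_iJ_i(t)\Bigr]-\varepsilon R.$$

(b) With probability one,

$$\liminf_{n\to\infty}\frac1n\Bigl(\sum_{t=1}^nG(t)-\max_i\sum_{t=1}^nR_iJ_i(t)\Bigr)\ge-\varepsilon R.$$

(c) If the channel is stationary, then $EG(n)\ge\max_iD_i-\varepsilon R$ for every $n\ge n_0$. No mixing or ergodicity is required.

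*Proof:* The state count follows from (2) and $K\le6L/\varepsilon$.

Take $c=L+1$. Then $K-2c\ge1$. Since $K\le Lb/2$,

$$\Lambda\le L+Kb\le Lb^2\le b^{L+1}\le b^{2c-1},$$

so (6) holds. Using $d\ln(1/d)\le1/e$, we find

$$d-\Psi(d)\le\frac{L+(L+2)/e}{K}\le\frac\varepsilon2,\qquad 16\eta\le\frac\varepsilon4,\qquad\frac{4T}{n_0}\le\frac4b\le\frac\varepsilon4. \tag{14}$$

(a) Condition on the channel and on the state at the start of $W$. Then apply (12) and (14).

(b) Condition on the channel. A restart erases the state, so the laws of two runs from different states are within $(1-\sigma)^k$ in total variation after $k$ steps. Hence

$$|\mathrm{Cov}(G(s),G(t))|\le R^2(1-\sigma)^{t-s-1},\qquad s<t,$$

and $\sum_{t\le n}G(t)$ has variance $O(n)$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\frac1n\sum_{t\le n}(G(t)-EG(t))$ tends to zero almost surely along the squares. Boundedness extends this to all $n$. Now apply (a) to the fixed channel.

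(c) For $t\ge n$, compare the actual run with one begun in the same initial state at time $t-n+1$. By stationarity, the second run has expected throughput $EG(n)$ at time $t$. The total variation bound above gives

$$EG(t)\le EG(n)+R(1-\sigma)^{n-1}.$$

By (12) and (14), the lower limit of the time averages of $EG(t)$ is at least $\max_iD_i-3\varepsilon R/4$. Finally, for $n\ge n_0$,

$$(1-\sigma)^{n-1}\le\frac1{\sigma n}\le b^{-K}\le\frac\varepsilon4.$$

Combining these three bounds proves (c). ∎

Note that $n_0=r^{O(\varepsilon^{-1}\log(2/\varepsilon))}$. The proofs use only that $R_iJ_i(t)/R\in[0,1]$. They therefore apply to any bandit problem with rewards in $[0,1]$ fixed in advance.

We next recover the form of convergence stated in [1].

**Corollary 1:** Let the channel be stationary. Suppose there are a rate $m$ and a number $h>0$ such that, almost surely for all $t$ and $i\ne m$,

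$$E[R_mJ_m(t)-R_iJ_i(t)\mid J(1),\dots,J(t-1)]\ge h. \tag{15}$$

If $0<\delta<1$ and $\varepsilon<\delta h/(2R)$, the automaton of Theorem 3 satisfies

$$\Pr[p_m(n)=1]>1-\delta\qquad\text{for all }n\ge n_0.$$

*Proof:* The index $I(n)$ is determined by the past of the channel and the automaton's own draws. By (15) and Theorem 3(c),

$$h\Pr[I(n)\ne m]\le D_m-EG(n)\le\varepsilon R.$$

Whenever $p_m(n)\ne1$, it equals $0$ or $1/r$. Hence $\Pr[p_m(n)\ne1]\le2\Pr[I(n)\ne m]<\delta$. ∎

Every memoryless channel with a unique best rate satisfies (15). Corollary 1 thus gives the conclusion of Theorem 3 of [1], with $1$ in place of $1-(r-1)B$. As with $M$ in [1], the parameters depend on $\delta$ and the gap.

When success at one rate implies success at all lower rates, the dependence on $r$ disappears.

**Corollary 2:** Consider channels in which $J_i(t)\ge J_k(t)$ whenever $R_i\le R_k$. For these channels, conclusions (a)–(c) hold with loss $2\varepsilon R$ for an automaton with $O(\varepsilon^{-3}\log^2(2/\varepsilon))$ states.

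*Proof:* Keep a smallest rate from each interval $((k-1)\varepsilon R,k\varepsilon R]$ that contains one. At most $\lceil1/\varepsilon\rceil$ rates remain. Replacing any rate by its representative loses at most $\varepsilon R$ in each TTI. Apply Theorem 3 to the remaining rates, or use the single remaining rate if there is only one. ∎

### C. Necessary memory

The number of bits in Theorem 3 cannot in general be reduced by more than a constant factor. The dependence on $\varepsilon$ below follows the likelihood-ratio argument of [5], [14].

We use the Markov chain tree theorem, as in [18]. It states that the stationary probability of a state $s$ in a finite irreducible chain is proportional to the total weight of the spanning trees directed toward $s$. The weight of a tree is the product of its transition probabilities.

**Theorem 4:** Suppose $R/2\le R_i\le R$ for all $i$, and $0<\varepsilon\le1/32$. Let an automaton with $S$ states have long-run expected throughput at least $\max_iD_i-\varepsilon R$ in every memoryless channel. Then

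$$S\ge\max\{r,\ 1/(21\varepsilon)\}.$$

Consequently, for such rates and $\varepsilon$, the least memory that achieves the guarantees of Theorem 3 is $\Theta(\log(r/\varepsilon))$ bits.

*Proof:* Normalize $R=1$. Consider the channel in which rate $i$ always succeeds and all others fail. Rate $i$ must be used with long-run frequency at least $1-2\varepsilon>1/2$. Some state therefore selects it with probability above $1/2$. These states are distinct for distinct $i$, so $S\ge r$.

Next take two memoryless channels, indexed by $\pm$, with

$$D_1=\tfrac14\pm2\varepsilon,\qquad D_2=\tfrac14\mp2\varepsilon,\qquad D_i=0\quad(i>2).$$

The long-run frequencies $f_\pm$ of rate 1 must satisfy $f_+\ge3/4$ and $f_-\le1/4$. Between the two channels, each feedback probability changes by a factor of at most

$$\lambda=\frac{1+8\varepsilon}{1-8\varepsilon}\le e^{22\varepsilon}.$$

The same is then true of each transition probability.

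Add a return to the initial distribution with probability $\alpha\in(0,1)$ at each step. Both chains become irreducible on their common set of reachable states. Each tree weight changes between the channels by a factor of at most $\lambda^{S-1}$. The stationary frequencies of rate 1 therefore satisfy

$$f_+^\alpha(1-f_-^\alpha)\le\lambda^{2(S-1)}f_-^\alpha(1-f_+^\alpha).$$

These frequencies are Abel means for the original chains, so they tend to $f_\pm$ as $\alpha\to0$. Hence $\lambda^{2(S-1)}\ge9$, and $S-1\ge\ln9/(44\varepsilon)\ge1/(21\varepsilon)$. ∎

## IV. Numerical Results

Table I evaluates the bound (12); it is not a simulation. With $c=1$,

$$K\max_{0\le d\le1}\bigl(d-\Psi(d)\bigr)=\begin{cases}2\sqrt r/e,&r\le7,\\ \ln r,&r\ge8.\end{cases}$$

Increasing $b$ secures (6) and makes $16\eta$ arbitrarily small, without adding states. Any $K$ strictly above the displayed value divided by $\varepsilon$ thus gives a long-run loss below $\varepsilon R$.

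**TABLE I.** Memory sufficient for long-run loss below $\varepsilon R$ in every non-reacting channel.

| $r$ | $\varepsilon$ | $K$ | states | bits, rounded up |
|---:|---:|---:|---:|---:|
| 6 | 0.10 | 19 | 1,045 | 11 |
| 6 | 0.01 | 181 | 97,921 | 17 |
| 64 | 0.10 | 42 | 55,146 | 16 |
| 64 | 0.01 | 416 | 5,524,896 | 23 |
| 1024 | 0.10 | 70 | 2,473,030 | 22 |
| 1024 | 0.01 | 694 | 246,242,998 | 28 |

The system studied in [1] has six rates. The convergence times that our proof guarantees for these entries are far beyond practical link durations, so the table measures memory requirements only.

## V. Conclusions

One automaton with $O(r\varepsilon^{-2}\log^2r)$ states comes within $\varepsilon R$ of the best fixed rate in every channel that does not react to the transmitter, after a time that does not depend on the channel. This extends the optimality guarantee of [1] from independent feedback to arbitrary fading. It also lowers the memory known to suffice for arbitrary reward sequences from polylogarithmic to logarithmic, which is the optimal order under the assumptions of Theorem 4.

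Two questions remain open. The first is the exact order of the number of states. The second is whether logarithmic memory is compatible with a convergence time polynomial in both $r$ and $1/\varepsilon$.
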